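# What a training horizon optimizes: limit loss landscapes in chaotic forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Which objective does an autoregressive model minimize when it is trained on rollouts of length $T$ of a chaotic system? We answer this question for models within distance $\varepsilon$ of a hyperbolic chaotic map. As $\varepsilon\to0$, the normalized rollout loss converges uniformly to the $\beta$-th moment of an explicit effective error under a tilted Gibbs measure. The exponent falls from $2$ to $0$ as the horizon grows. It solves $P'(\beta)=\log(1/\varepsilon)/T$, where $P$ is the generalized Lyapunov exponent. The limit is convex exactly up to the horizon $\log(1/\varepsilon)/P'(1)$. The expected valid prediction time is governed by $\beta=0$, which is reached only at the strictly longer horizon $\log(1/\varepsilon)/P'(0)$. The trade-off between performance and learnability is therefore a gap between two explicit horizons. For one unstable direction and noisy initial states, we also follow the landscape beyond the predictability time. It freezes into a logarithmic potential until $T$ is of order $1/\varepsilon$, when a variance penalty appears.

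## 1 Introduction

Autoregressive forecasters predict by iterating a learned map. They are now used for weather and climate (Lam et al., 2023; Kochkov et al., 2024), and are commonly trained by comparing $T$ iterates of the map with data. The horizon $T$ strongly affects the result, and it is usually set by trial and error.

Vilimelis Aceituno et al. (2025) proposed to settle this choice through the geometry of the loss near an accurate model. They argued that long horizons give better minima but rougher landscapes. Their evidence consists of growth estimates of order $e^{\lambda T}$ and experiments in which the best horizon is intermediate. Growth estimates do not locate minima, so three questions remain. What is a model trained at horizon $T$ good at? At which horizon does training become hard? Which horizon gives the best forecasts?

We answer these questions by computing the limit of the landscape. Let $\varepsilon$ be the size of the model error and $u=\log(1/\varepsilon)$. The loss turns out to depend on the model through a scalar effective error $a$. Let $\mu$ be the stationary distribution, $\lambda$ the top Lyapunov exponent, $\nu_\beta$ the distribution tilted by the $\beta$-th power of future error growth, and $\lambda_\beta$ the growth rate under $\nu_\beta$. Then $\lambda<\lambda_1<\lambda_2$, and the regimes are as follows.

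| Horizon | Limit objective | Geometry |
|---|---|---|
| $1\ll T<u/\lambda_2$ | $\int a^2\,d\nu_2$ | quadratic |
| $T=u/\lambda_\beta$, $1\le\beta<2$ | $\int\lvert a\rvert^\beta d\nu_\beta$ | convex |
| $T=u/\lambda_\beta$, $0<\beta<1$ | $\int\lvert a\rvert^\beta d\nu_\beta$ | non-convex |
| $u/\lambda<T\ll1/\varepsilon$ | $\int\log\lvert a\rvert\,d\mu$ | non-convex, optimal for prediction time |
| $T\approx t/\varepsilon$ | the same, plus a variance term | minima disappear for large $t$ |

The last two rows require one unstable direction and noisy initial states. Our contributions are:

- the limit landscapes, uniformly over all models near the true dynamics (Theorem 4.2);
- a formula for the expected valid prediction time, which identifies the optimal horizons (Theorem 4.3 and Corollary 5.1);
- the exact horizon at which convexity is lost (Theorem 4.4);
- a proof that a minimizer for one horizon can be arbitrarily poor for another, in either direction (Theorem 4.5).

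We first review related work and fix the notation. Section 4 states the theorems with proof sketches, and Section 5 draws the consequences for choosing a horizon. The appendix contains the full proofs.

## 2 Related works

Most theory for long rollouts concerns derivatives. Ribeiro et al. (2020) bound the Lipschitz constants of the loss and its gradient, and Mikhaeil et al. (2022) prove that gradients explode for chaotic models. Sharp descriptions are available for linear systems (Somalwar et al., 2026; Farenga & Manzoni, 2026). At long lead times, Brolly (2026) shows under a decorrelation assumption that squared error penalizes predictive variance, and Melo et al. (2026) study its domination by initial noise. To our knowledge, no earlier work identifies the limit landscape of a nonlinear chaotic system across these horizons.

In practice, windows are often lengthened gradually, an idea that goes back at least to Pires et al. (1996). They can also be adapted to finite-time Lyapunov exponents (Nayanananda & Xie, 2026). Metz et al. (2021) advocate smoothing in parameter space when gradients are chaotic. We use their remedy in Theorem 4.4.

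Several ingredients are borrowed. Generalized Lyapunov exponents are due to Fujisaka (1983) and Benzi et al. (1985). The idea that saturation cuts off moments of the stretching is familiar in turbulent mixing (Balkovsky & Fouxon, 1999). Our effective error is a component of the infinitesimal conjugacy of linear response theory (Ruelle, 1997). The probabilistic tools are exponential tilting (Bahadur & Ranga Rao, 1960) and limit theorems for Gibbs measures (Guivarc'h & Hardy, 1988; Lalley, 1989). What is new is the resulting dependence of the loss on the model, and its consequences for training.

## 3 Background and notation

### 3.1 Dynamical systems

Let $\phi:\mathbb R^d\to\mathbb R^d$ be smooth and a diffeomorphism near the closure of a bounded open set $U$, with $\phi(\bar U)\subset U$. We assume that $\Lambda=\bigcap_k\phi^k(U)$ is a topologically mixing, uniformly hyperbolic attractor. Its physical (SRB) measure is $\mu$, and we write $x_k=\phi^k(x)$. We make two further assumptions.

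**(H1) One direction grows fastest.** On $\Lambda$ there are a continuous unit vector field $\hat e$ and a continuous invariant complementary bundle $F$ such that
$$D\phi(x)\hat e(x)=e^{\psi(x)}\hat e(\phi x),\qquad S_k(x):=\sum_{j<k}\psi(x_j)\ge ck-C,\qquad \|D\phi^k|_{F(x)}\|\le Ce^{-ck}e^{S_k(x)}$$
for a function $\psi$ and constants $c,C>0$.

**(H2) The stretching is non-lattice.** There are no $t\ne0$ and $c_0\in\mathbb R$ such that $tS_n(x)\in nc_0+2\pi\mathbb Z$ whenever $\phi^nx=x\in\Lambda$.

The unstable bundle $E^u$ may have any dimension. If $\dim E^u=1$, then (H1) only asks that $D\phi$ preserve an orientation of $E^u$. Condition (H2) is generic: it holds if three points of a common period $n$ give two rationally independent differences of $S_n$. Generic small perturbations of the Smale–Williams solenoid, or of the cat map on an attracting torus, satisfy both assumptions.

### 3.2 Generalized Lyapunov exponents

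Define
$$P(\beta)=\lim_{k\to\infty}\frac1k\log\int e^{\beta S_k}d\mu,\qquad \lambda_\beta=P'(\beta),\qquad \nu_\beta=\lim_{k\to\infty}\frac{e^{\beta S_k}\mu}{\int e^{\beta S_k}d\mu}.$$
These limits exist, the last one weakly, and $P''>0$ (Lemma A.2). We have $\nu_0=\mu$, and $\lambda:=\lambda_0$ is the top Lyapunov exponent. If $\dim E^u=1$, then $P(1)$ is the topological entropy and $\lambda_1$ is the Lyapunov exponent of the measure of maximal entropy.

### 3.3 Autoregressive models and their loss

We consider models
$$f=\phi+\varepsilon v,\qquad v\in\mathcal V=\{v:\|v\|_{C^4}\le K\},$$
where $K$ is arbitrary and the norm is taken on the convex hull of $\bar U$. This ball plays the role of the $\varepsilon$-bounded region of Vilimelis Aceituno et al. (2025). A model class is any subset of $\mathcal V$, and it need not contain the true map.

The forecast starts from $x+\varepsilon\xi$, where $x\sim\mu$ and $\xi$ is an independent bounded random vector, possibly zero. We call the noise *smooth* if it has a compactly supported $C^1$ density on $\mathbb R^d$. The loss and the valid prediction time at tolerance $\eta$ are
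$$L_T(v)=\sum_{k=1}^T\mathbb E\,\big|f^k(x+\varepsilon\xi)-x_k\big|^2,\qquad \tau_\eta(v)=\min\{k:|f^k(x+\varepsilon\xi)-x_k|>\eta\}.$$
For $\xi=0$, the quantity $L_T/T$ is the usual rollout loss in the limit of infinite data. Throughout, $u=\log(1/\varepsilon)$, and $T_*=u/\lambda$ is the predictability time.

## 4 Temporal horizons and limit landscapes

### 4.1 The building block: effective error

Let $b(x)$ be the covector that vanishes on $F(x)$ and satisfies $b(x)\cdot\hat e(x)=1$.

**Definition 4.1 (Effective error).** Set
$$\alpha_v(x)=\sum_{j\ge0}e^{-S_{j+1}(x)}\,b(x_{j+1})\cdot v(x_j),\qquad a_v(x,\xi)=\alpha_v(x)+b(x)\cdot\xi .$$
For $\beta>0$, and for $\beta=0$ when the noise is smooth, define respectively
$$\Phi_\beta(v)=\int\mathbb E_\xi|a_v|^\beta\,d\nu_\beta,\qquad \Phi_0(v)=\int\mathbb E_\xi\log|a_v|\,d\mu .$$

The map $v\mapsto\alpha_v$ is linear. To leading order, all the errors of the model together act like a single initial displacement $\varepsilon a_v\hat e(x)$.

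### 4.2 The limit of the loss

Let $\bar x$ be the mean of $\mu$ and $V=2\int|x-\bar x|^2d\mu$. Let $\mu_f$ be the SRB measure of $f$. The response of the model's spread is the linear functional
$$D(v)=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\int|y-\bar x|^2\,d\mu_{\phi+\varepsilon v}(y).$$

**Theorem 4.2 (Limit landscapes).** *Let $\varepsilon\to0$ and $T\to\infty$ with $u/T\to\kappa\in[0,\infty]$. There are numbers $N>0$ and $B$, depending on $\varepsilon$ and $T$ but not on $v$, such that the following limits hold uniformly in $v\in\mathcal V$.*

*(i) If $\kappa>\lambda_2$, then $L_T(v)/N\to\Phi_2(v)$.*

*(ii) If $\kappa=\lambda_\beta$ with $0<\beta<2$, then $L_T(v)/N\to\Phi_\beta(v)$.*

*(iii) Suppose that $\dim E^u=1$ and the noise is smooth. If $\kappa<\lambda$ and $\varepsilon T\to t\in[0,\infty)$, then*
$$L_T(v)-B\to\frac V\lambda\,\Phi_0(v)+t\,D(v),\qquad\text{where } B=V(T-T_*)+o(u).$$

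*Proof sketch.* The forecast error is about $|a_v|\varepsilon e^{S_k}$ until it saturates. In (i), the orbits that dominate the loss never saturate. In (ii), the loss comes from rare orbits that saturate within a bounded time of $T$. Multiplying $|a_v|$ by $w$ lowers the required value of $S_T$ by $\log w$, and so makes this event $w^\beta$ times as likely. In (iii), typical orbits saturate and then decorrelate. The same change brings saturation forward by $(\log w)/\lambda$ steps, each of which costs $V$. See Appendix A.5. ∎

The horizon thus selects both a norm and the part of the attractor on which that norm is measured.

### 4.3 Performance

**Theorem 4.3 (Valid prediction time).** *Let the noise be smooth and $\eta$ small. There is $T_\varepsilon=(1+o(1))T_*$, independent of $v$ and $\eta$, such that*
$$\limsup_{\varepsilon\to0}\ \sup_{v\in\mathcal V}\Big|\mathbb E\tau_\eta(v)-T_\varepsilon-\frac{\log\eta-\Phi_0(v)}{\lambda}\Big|\le C\eta .$$

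*Proof sketch.* Up to a relative change of $O(\eta)$ in the threshold, $\tau_\eta$ is the time at which $\varepsilon e^{S_k}$ passes $\eta/|a_v|$. A renewal theorem gives its mean. See Appendix A.6. ∎

This result holds in any unstable dimension. The best forecaster is the one with the smallest *geometric mean* of the effective error.

### 4.4 Learnability

An *affine family* is $v_\theta=v_0+\sum_{i=1}^p\theta_iv_i$, $\theta\in\mathbb R^p$, where $\alpha_{v_1},\dots,\alpha_{v_p}$ are linearly independent. Since $K$ is arbitrary, Theorem 4.2 applies on every compact set of parameters. We assign the exponent $\beta=2$ to regime (i), and $\beta=0$ to regime (iii) with $t=0$.

**Theorem 4.4 (Convexity threshold).** *Let $\beta\in[0,2]$.*

*(a) For every affine family, $\theta\mapsto\Phi_\beta(v_\theta)$ is convex on $\mathbb R^p$ if and only if $\beta\ge1$.*

*(b) Let $\beta>1$. Convolve $L_T(v_\theta)/N$ in $\theta$ with a fixed smooth, compactly supported probability density. On any compact convex set and for small $\varepsilon$, the result is strongly convex with bounded Hessian, with constants independent of $\varepsilon$ and $T$.*

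*(c) Let $\beta<1$. For every $p$ there is an affine family for which, for small $\varepsilon$, the loss $L_T$ has local minima in $2^p$ disjoint wells. One well is lower than all the others. On the scale of Theorem 4.2, the barriers and this height difference stay bounded away from zero.*

*Proof sketch.* The function $|a|^\beta$ is convex for $\beta\ge1$, and it is sublinear with a cusp for $\beta<1$. Any continuous function is close to some $\alpha_v$, so cusps can be placed at will. See Appendix A.7. ∎

Convexity is therefore lost at the horizon $u/\lambda_1=(\lambda/\lambda_1)T_*$. Below it, projected gradient descent on the smoothed loss converges at a linear rate independent of $\varepsilon$ and $T$.

### 4.5 Generalization across horizons

Write $M_\beta=\Phi_\beta^{1/\beta}$ and $M_0=e^{\Phi_0}$ for the corresponding mean errors.

**Theorem 4.5 (No horizon stands in for another).** *Let the noise be smooth. For any disjoint nonempty compact sets $J,J'\subset[0,2]$ and any $G>1$, there is a one-parameter affine family such that, for $\theta\in[0,1]$,*
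$$M_\beta(v_\theta)\ge G\,M_\beta(v_0)\quad(\beta\in J,\ \theta\ge\tfrac12),\qquad M_{\beta}(v_\theta)\ge G\,M_{\beta}(v_\theta)\big|_{\theta=1}\quad(\beta\in J',\ \theta\le\tfrac12).$$

*Proof sketch.* The measures $\nu_\beta$ concentrate on different growth rates. One parameter value can fit the orbits seen by $J$, and another those seen by $J'$. See Appendix A.8. ∎

The minimizers for $J$ lie in $\theta<1/2$ and those for $J'$ lie in $\theta>1/2$. Each is thus $G$ times worse than optimal for the other set. This limits the conclusion of Vilimelis Aceituno et al. (2025) that long-horizon minima also serve for short horizons. Their formal statement concerns a different quantity, a ratio of loss differences.

### 4.6 Limitations

We treat uniformly hyperbolic maps, population losses, and models near the truth. Flows and non-hyperbolic attractors are not covered, nor are the transition points $\kappa=\lambda$ and $\kappa=\lambda_2$. Uniform convergence shows that any further wiggles of $L_T$ are shallow, but it does not exclude them. This is why Theorem 4.4(b) uses smoothing. Finally, regimes (i) and (ii) are driven by rare orbits, so a small data set may not display them.

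## 5 Practical insights

### 5.1 Optimal temporal horizons

**Corollary 5.1 (The trade-off).** *Let the noise be smooth, let $\mathcal M\subset\mathcal V$ be a compact model class, and let $\varepsilon\to0$.*

*(a) If $\dim E^u=1$ and $(1+\delta)T_*\le T=o(1/\varepsilon)$ for some $\delta>0$, then every minimizer of $L_T$ over $\mathcal M$ maximizes $\mathbb E\tau_\eta$ over $\mathcal M$, up to $O(\eta)+o(1)$ steps.*

*(b) In any unstable dimension, the same holds for $T\sim(1-\delta)T_*$, with an additional error that tends to zero with $\delta$.*

*(c) For every $G$ there is a one-parameter class, in a suitable ball $\mathcal V$, with the following property. At every horizon with a convex limit ($\beta\ge1$), the minimizers of $L_T$ lose at least $G$ steps of $\mathbb E\tau_\eta$ against the best model in the class.*

So the horizons that are always optimal and the horizons that are convex are separated by the factor $\lambda_1/\lambda>1$. This factor depends only on the dynamics. The optimal horizon grows like $\log(1/\varepsilon)$ as the model improves, which is consistent with the observation of Vilimelis Aceituno et al. (2025) that it grows with training time.

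### 5.2 Horizons that are too long

**Corollary 5.2.** *Consider regime (iii) of Theorem 4.2.*

*(a) If $T\ge(2+\delta)T_*$ and $\varepsilon$ is small, the constant forecast $\bar x$ has a lower loss than every model in $\mathcal V$.*

*(b) For an affine family on which $D$ is not constant, the limit landscape has no local minimum once $t$ is large enough.*

Beyond $2T_*$, an accurate model is at best a local minimum in any class that also contains the constant forecast. Yet the landscape around it keeps the same limit for all $T\ll1/\varepsilon$, which is exponentially longer than the predictability time. Only at $T$ of order $1/\varepsilon$ does the incentive to reduce variance change it.

## 6 Conclusion and outlook

Near a hyperbolic chaotic map, lengthening the horizon turns squared-error training from least squares on unusually unstable orbits into a logarithmic loss on typical orbits. The logarithmic loss is the one that governs prediction time, and convexity is lost before it is reached. Both thresholds can be read from the generalized Lyapunov exponent. Natural next steps are the extension to flows and the finite-sample theory of the rare-orbit regimes.

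## A Proofs

### A.1 Conventions and standard facts

The positive constants $c,C$ may change from line to line, and never depend on $\varepsilon,x,k$ or $v\in\mathcal V$. Write
$$y_k=f^k(x+\varepsilon\xi),\qquad z_k=y_k-x_k,\qquad r_k=\varepsilon e^{S_k(x)},\qquad s_k=\log r_k=S_k-u .$$
For small $\varepsilon$, all $y_k$ lie in $U$. By (H1), for $j\le k$,
$$r_j\le Ce^{-c(k-j)}r_k,\qquad \|D\phi^{k-j}(x_j)\|\le Cr_k/r_j,\qquad r_{k+1}\asymp r_k. \tag{1}$$
Hence $\sum_{j\le k}r_j\le Cr_k$, and any unit interval contains $s_k$ for at most $C$ indices $k$.

The series for $\alpha_v$ converges uniformly and has equicontinuous terms. So $\{\alpha_v:v\in\mathcal V\}$ is precompact in $C(\Lambda)$, which is the source of uniformity in $v$ below. Smooth noise gives $b(x)\cdot\xi$ a uniformly bounded density, and then $\mathbb E_\xi\log^2|a_v|\le C$.

We use four standard facts.

**(F1)** The functions $\hat e,b,\psi$ are Hölder. The strong unstable leaves tangent to $\hat e$ are uniformly smooth and lie in $\Lambda$. They have parametrizations $W(x,\cdot):\mathbb R\to\Lambda$, continuous in $x$ and with locally uniformly bounded derivatives, such that
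$$W(x,\zeta)=x+\zeta\hat e(x)+O(\zeta^2),\qquad \phi(W(x,\zeta))=W(\phi x,e^{\psi(x)}\zeta)$$
(Hirsch et al., 1977; Guysinsky & Katok, 1998). We put $Y(x,\zeta)=|W(x,\zeta)-x|^2\le C\min(1,\zeta^2)$.

**(F2)** The conditional measures of $\mu$ on these leaves have densities with uniformly Lipschitz logarithms (Pesin & Sinai, 1982). Thus the unit-speed flow $\Gamma_t$ along $\hat e$ satisfies $d(\Gamma_t)_*\mu/d\mu=1+O(t)$ as $t\to0$.

**(F3)** Suppose $\dim E^u=1$. Let $\gamma:I\to U$ be a curve near $\Lambda$ and tangent to a narrow unstable cone field, with $1\le|I|\le C_0$, $C_0^{-1}\le|\gamma'|\le C_0$ and $|\gamma''|\le C_0$. Then
$$\Big|\int_Ig(f^n\gamma(q))\rho(q)\,dq-\mu_f(g)\int_I\rho\Big|\le Ce^{-cn}\|g\|_{C^1}\|\rho\|_{C^1},$$
uniformly in $\gamma$ and in $f$ from a $C^4$ neighbourhood of $\phi$ (Dolgopyat, 2004; Gouëzel & Liverani, 2008).

**(F4)** For smooth $g$, the map $f\mapsto\mu_f(g)$ is differentiable at $\phi$ in the $C^4$ norm (Ruelle, 1997).

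### A.2 The effective error determines the forecast

**Lemma A.1.** *Let $x\in\Lambda$, $v\in\mathcal V$, let $\xi$ lie in a fixed bounded set, and put $a=a_v(x,\xi)$.*

*(a) $|z_k|\le C\min(1,r_k)$.*

*(b) For each $R$ there is $\omega=\omega_R(\varepsilon)\to0$ such that $r_k\le R$ implies $r_ke^{-ck}\le\omega$ and*
$$|y_k-W(x_k,ar_k)|\le C_R\,r_k(e^{-ck}+\omega).$$
*In particular, $|z_k|^2=Y(x_k,ar_k)+o(1)$ uniformly on $r_k\le R$.*

*Proof.* We have $z_{j+1}=D\phi(x_j)z_j+\varepsilon v(x_j)+\mathcal R_j$ with $|\mathcal R_j|\le C(|z_j|+\varepsilon)|z_j|$. Without the remainders, the solution is
$$\varepsilon D\phi^k(x)\xi+\varepsilon\sum_{j<k}D\phi^{k-j-1}(x_{j+1})v(x_j).$$
Its $\hat e$-component is $r_k(a+O(e^{-ck}))$, where the error is the tail of the series for $\alpha_v$. By (H1), its $F$-component is $O(r_k(k+1)e^{-ck})$. Put $w_k=|z_k|/r_k$. After decreasing $c$, (1) gives
$$w_k\le C(|a|+e^{-ck})+C\sum_{j<k}r_j(1+w_j)w_j. \tag{2}$$
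Since $a$ is bounded, induction gives $w_k\le C$ as long as $\sum_{j<k}r_j$ is below a small constant. Otherwise $r_k\ge c$, and we use $|z_k|\le\operatorname{diam}U$. This proves (a).

Now let $r_k\le R$. For every integer $m\ge1$,
$$\sum_{j\le k}r_je^{-cj}\le\varepsilon e^{Cm}+CRe^{-cm},$$
so this sum is at most some $\omega\to0$. Since $w_j\le C$, inequality (2) becomes linear in the $w_j$. The discrete Gronwall inequality gives
$$|z_k|\le C_R\,r_k(|a|+e^{-ck}+\omega). \tag{3}$$

We apply (3) to the same model orbit, but with base point $x'=W(x,\varepsilon a)\in\Lambda$. By (F1), its orbit is $x_j'=W(x_j,ar_j)$, so $|x_j'-x_j|\le Cr_j$. Hölder continuity of $\psi$ and (1) give $|S_k(x')-S_k(x)|\le C_R$. The new initial error is $\xi'=\xi-a\hat e(x)+O(\varepsilon)$. The new effective error is therefore
$$a_v(x',\xi')=\alpha_v(x)+b(x)\cdot\xi-a+o(1)=o(1),$$
uniformly. Enlarging $\omega$ proves (b). ∎

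### A.3 Tilted measures

**Lemma A.2.** *The function $P$ is analytic, and $P''>0$. There are probability measures $\nu_\beta$, non-atomic and of full support, and finite nonzero measures $\nu'_\beta$. Both are weakly continuous in $\beta$, and $\nu_0=\nu_0'=\mu$. The following statements hold uniformly for $\beta$ in compact sets.*

*(a) For continuous $G_1,G_2$, $\ e^{-kP(\beta)}\int G_1(x)G_2(x_k)e^{\beta S_k}d\mu\to\nu_\beta(G_1)\,\nu'_\beta(G_2)$.*

*(b) For all $w\in\mathbb R$ and $k\ge1$, $\ \int e^{\beta S_k}\mathbf 1\{S_k\in[w,w+1]\}\,d\mu\le Ce^{kP(\beta)}/\sqrt k$.*

*(c) Let $G$ be continuous on $\Lambda^2\times[-R,R]$ and zero elsewhere. Let $\mathfrak g_\beta$ be the centred Gaussian density of variance $P''(\beta)$. Uniformly in $w$,*
$$\sqrt k\,e^{-kP(\beta)}\int G(x,x_k,S_k-w)e^{\beta S_k}d\mu=\mathfrak g_\beta\Big(\frac{w-k\lambda_\beta}{\sqrt k}\Big)\int G\,d\nu_\beta\,d\nu'_\beta\,ds+o(1).$$

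*(d) For such $G$, as $w\to\infty$, $\ \sum_k\int G(x,x_k,S_k-w)\,d\mu\to\lambda^{-1}\int G\,d\mu\,d\mu\,ds$.*

*(e) For each $\delta>0$, $\ \nu_\beta(|S_n/n-\lambda_\beta|>\delta)\to0$ as $n\to\infty$.*

*The limits in (a), (c) and (d) are uniform over bounded equicontinuous families of test functions.*

*Proof.* This is the classical transfer operator argument. We give the reduction because we need both endpoints of the orbit and uniformity in $\beta$.

A Markov partition gives a mixing two-sided shift $(\Sigma,\sigma)$ and a bounded-to-one Hölder coding $\pi$, under which $\mu$ is the image of a Gibbs measure $\tilde\mu$. Moreover $\psi\circ\pi=\psi_++h-h\circ\sigma$ for Hölder functions $\psi_+$ and $h$, where $\psi_+$ depends only on non-negative coordinates (Bowen, 1975). The coboundary multiplies the two endpoint measures by $e^{\beta h}$ and $e^{-\beta h}$. It also translates $s$, which preserves $ds$. So it suffices to treat the sums $S_k^+$ of $\psi_+$.

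Let $\mathcal L$ be the normalized Ruelle operator of $\tilde\mu$, and put $\mathcal L_zg=\mathcal L(e^{z\psi_+}g)$. If $G_1,G_2$ depend on the coordinates in $[-m,m]$, shift invariance gives
$$Z_k(z):=\int G_1\,(G_2\circ\sigma^k)\,e^{zS_k^+}d\tilde\mu=\int (G_2\circ\sigma^m)e^{zS_m^+}\,\mathcal L_z^k\big[(G_1\circ\sigma^m)e^{-zS_m^+}\big]d\tilde\mu .$$
For real $\beta$, the operator $\mathcal L_\beta$ has a simple dominant eigenvalue $e^{P(\beta)}$, which continues analytically to nearby complex $z$. Unless $\psi_+$ is lattice, $P''>0$ and the spectral radius of $\mathcal L_{\beta+it}$ is less than $e^{P(\beta)}$ for $t\ne0$ (Parry & Pollicott, 1990, Chapters 2 and 4).

The lattice case is excluded by (H2). Indeed, let $n_0$ bound the size of the fibres of $\pi$. A point of period $n$ lifts to a point of period $jn$ with $j\le n_0$. A lattice relation on $\Sigma$, multiplied by $n_0!$, therefore gives one on $\Lambda$.

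The leading eigenprojection has rank one, which gives (a) with a product limit. The Gibbs bounds show that each cylinder has positive $\nu_\beta$-mass and that these masses decay exponentially with length. This gives full support and the absence of atoms.

Next let $g$ be integrable with compactly supported Fourier transform. Then
$$\int G_1(G_2\circ\sigma^k)e^{\beta S_k^+}g(S_k^+-w)\,d\tilde\mu=\frac1{2\pi}\int\hat g(t)e^{-itw}Z_k(\beta+it)\,dt .$$
Away from $t=0$, the integrand is exponentially smaller than $e^{kP(\beta)}$, uniformly on compact sets of $(\beta,t)$. Near zero, substitute $t/\sqrt k$ for $t$ and use
$$P(\beta+it)=P(\beta)+it\lambda_\beta-\tfrac12P''(\beta)t^2+O(t^3).$$
Dominated convergence gives (c) for these test functions, uniformly in $w$. A nonnegative $g$ dominating the indicator of an interval gives (b). Approximation from above and below then gives (c) in general.

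For (d), only indices $k\asymp w$ contribute. By (c) with $\beta=0$, the terms with $|k\lambda-w|\le A\sqrt w$ form a Riemann sum. Its limit tends to the stated value as $A\to\infty$. For the other terms, apply (b) with $\beta=\delta(w-k\lambda)/k$ and $\delta$ small. This gives
$$\mu(|S_k-w|\le R)\le C_R\,k^{-1/2}e^{-c(w-k\lambda)^2/k},$$
so their sum vanishes as $A\to\infty$.

Finally, apply (a) with $G_1=e^{tS_n}$ and $G_2=1$, and bound $\mathcal L_\beta^{k-n}\mathcal L_{\beta+t}^n1$. This gives $\nu_\beta(e^{tS_n})\le Ce^{n(P(\beta+t)-P(\beta))}$. Chernoff's inequality proves (e). ∎

### A.4 Behaviour after saturation

Call $y_0(q)$, $q\in I$, an *initial curve* at $x$ if $1\le|I|\le C$ and
$$|y_0-x|\le C\varepsilon,\qquad y_0'=\varepsilon(\hat e(x)+O(\varepsilon)),\qquad |y_0''|\le C\varepsilon^2 .$$
Smooth noise is a mixture of initial curves with uniformly $C^1$ weights. To see this, write $\xi=\xi^F+q\hat e(x)$ with $\xi^F\in F(x)$, and fix $\xi^F$. The curve $q\mapsto\Gamma_{\varepsilon q}x$ is also an initial curve. Put $n(w)=\min\{k:r_k>w\}$.

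**Lemma A.3.** *Consider an initial curve at $x$.*

*(a) For small $\eta$ and all $m\ge0$, the set $\{q:\tau_\eta>n(1)+m\}$ has length at most $Ce^{-cm}$.*

*(b) If $\dim E^u=1$ and $r_k\ge1$, then*
$$\Big|\int g(y_k(q))\rho(q)\,dq-\mu_f(g)\int\rho\Big|\le Cr_k^{-c}\|g\|_{C^1}\|\rho\|_{C^1}.$$

*Proof.* Fix a small $r_*>0$ and let $n=n(r_*)$. By Lemma A.1(a), $\|Df(y_j)-D\phi(x_j)\|\le Cr_j$. These bounds sum to $O(r_*)$ over $j\le n$. Duhamel's formula and (1) therefore give
$$\|Df^{j-i}(y_i)-D\phi^{j-i}(x_i)\|\le Cr_*\,r_j/r_i\qquad(i\le j\le n).$$
Consequently, for $j\le n$,
$$y_j'=r_j(\hat e(x_j)+O(r_*)),\qquad |y_j''|\le C\varepsilon r_j+C\sum_{i<j}\frac{r_j}{r_i}r_i^2\le Cr_j^2 .$$
When $\dim E^u=1$, the curve $y_n$ thus satisfies the hypotheses of (F3). If $r_k\ge1$, then $k\ge n$ and $k-n\ge c\log r_k-C$, because $\psi$ is bounded. This proves (b).

For (a), suppose that $\tau_\eta>k\ge n$ for both $q$ and $q'$. Put $\Delta_j=y_j(q)-y_j(q')$. Then
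$$\Delta_n=(q-q')r_n(\hat e(x_n)+O(r_*)),\qquad \Delta_{j+1}=(D\phi(x_j)+O(\eta+\varepsilon))\Delta_j\quad(j<k).$$
By (H1), a fixed iterate of $D\phi$ strictly preserves and uniformly expands a narrow cone around $\hat e$. This persists under small perturbations of the matrices. Hence $2\eta\ge|\Delta_k|\ge ce^{c(k-n)}|q-q'|$. Since $n\le n(1)$, part (a) follows. ∎

### A.5 Proof of Theorem 4.2

We first record a symmetry. Substituting $x'=\Gamma_{\varepsilon q}x$ and using (F2) gives, for bounded $q$ and all $k$,
$$\int|\phi^k\Gamma_{\varepsilon q}x-\phi^kx|^2d\mu=(1+O(\varepsilon))\int|\phi^k\Gamma_{-\varepsilon q}x-\phi^kx|^2d\mu. \tag{4}$$
The initial state $\Gamma_{\varepsilon q}x$ corresponds to $\xi=q\hat e(x)+O(\varepsilon)$. With $v=0$, its effective error is $q+O(\varepsilon)$. Lemma A.1 is pointwise in $\xi$, so the arguments below also apply to these initial states.

**Part (i).** Put $N_0=\varepsilon^2e^{TP(2)}$. Note that $P(\beta)>0$ for $\beta>0$. By Lemmas A.1(a) and A.2(a), the term $k=T-m$ of $L_T$ is at most $CN_0e^{-mP(2)}$. It therefore suffices to find the limit of each term with $m$ fixed.

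Under the probability measure proportional to $e^{2S_k}\mu$, Chernoff's inequality and Lemma A.2(a) show that $S_k/k\to\lambda_2$ in probability. Since $\kappa>\lambda_2$, it follows that $r_k\to0$ in probability. Lemma A.1(b) and (F1) then give $|z_k|^2/r_k^2-a_v^2\to0$ in probability, and this difference is bounded. By Lemma A.2(a),
$$\mathbb E|z_k|^2/N_0\to e^{-mP(2)}\nu_2'(\Lambda)\,\Phi_2(v).$$
Summing over $m$ proves (i), with $N$ a constant multiple of $N_0$.

**Part (ii).** Define $\beta_T$ by $\lambda_{\beta_T}=u/T$, so that $\beta_T\to\beta$. Put
$$N_0=\varepsilon^{\beta_T}e^{TP(\beta_T)}/\sqrt T .$$
We use the identity $1=\varepsilon^{\beta_T}e^{-\beta_Ts_k}e^{\beta_TS_k}$. For $k=T-m\ge1$ we have $T/k\le1+m$, so Lemma A.2(b) gives
$$\mu(s_k\in[j,j+1])\le CN_0\sqrt{1+m}\;e^{-mP(\beta_T)}e^{-\beta_Tj}. \tag{5}$$
On this event $|z_k|^2\le C\min(1,e^{2j})$. Since $0<\beta<2$, the resulting bounds are uniformly summable over $m\ge0$ and $j\in\mathbb Z$. Up to an arbitrarily small multiple of $N_0$, we may therefore restrict to bounded $m$ and to $|s_k|\le R$.

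In this range, Lemma A.1(b) and (5) let us replace $|z_k|^2$ by $Y(x_k,a_ve^{s_k})$ at a cost of $o(N_0)$. Apply Lemma A.2(c) with $w=u$ and
$$G(x,x',s)=e^{-\beta_Ts}\,\mathbb E_\xi Y(x',a_v(x,\xi)e^s).$$
The argument of the Gaussian is $m\lambda_{\beta_T}/\sqrt k\to0$. Removing the restrictions on $m$ and $s$ gives
$$\frac{L_T(v)}{N_0}\to\frac{\mathfrak g_\beta(0)}{1-e^{-P(\beta)}}\iiint \mathbb E_\xi Y(x',a_v(x,\xi)e^s)\,e^{-\beta s}\,ds\,d\nu_\beta(x)\,d\nu_\beta'(x').$$
Translate $s$ by $\log|a_v|$. The limit becomes
$$\int\mathbb E_\xi\big[c_+(a_v)_+^\beta+c_-(a_v)_-^\beta\big]d\nu_\beta,\qquad c_\pm=\frac{\mathfrak g_\beta(0)}{1-e^{-P(\beta)}}\iint Y(x',\pm e^s)e^{-\beta s}\,ds\,d\nu'_\beta .$$
The constants $c_\pm$ are finite and positive by (F1). For $v=0$ and the initial states $\Gamma_{\pm\varepsilon}x$, the limits are $c_\pm$. Hence (4) gives $c_+=c_-$, and (ii) holds with $N=c_+N_0$.

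**Part (iii).** *Step 1: decomposition.* Let $\ell_f(x)=\int|x-y|^2d\mu_f(y)$ and $\ell=\ell_\phi$, so that $\mu(\ell)=V$. Choose a continuous $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Then $L_T=\Sigma_1+\Sigma_2+\Sigma_3$, where
$$\Sigma_1=\sum_{k=1}^T\int\chi(s_k)\ell(x_k)\,d\mu,\qquad \Sigma_2=\sum_{k=1}^T\int\chi(s_k)(\ell_f-\ell)(x_k)\,d\mu,$$
$$\Sigma_3=\sum_{k=1}^T\int\big[\mathbb E_\xi|z_k|^2-\chi(s_k)\ell_f(x_k)\big]d\mu .$$
We have $\chi(s_k)=1$ for all $k\ge Cu$.

The sum $\Sigma_1$ does not depend on $v$. By the ergodic theorem, $u^{-1}\sum_{k\le T}(1-\chi(s_k))\ell(x_k)\to V/\lambda$ almost everywhere, and this quantity is bounded. Hence $\Sigma_1=V(T-T_*)+o(u)$.

By (F4), $\|\ell_f-\ell\|_\infty=O(\varepsilon)$ and $\mu(\ell_f-\ell)=\varepsilon D(v)+o(\varepsilon)$, uniformly in $v$. So
$$\Sigma_2=T(\varepsilon D(v)+o(\varepsilon))+O(\varepsilon u)\to tD(v).$$

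*Step 2: renewal.* The integrand of $\Sigma_3$ is $O(e^{-c|s_k|})$. This follows from Lemma A.1(a) when $s_k\le1$, and from Lemma A.3(b) with $g=|x_k-\cdot|^2$ when $s_k>1$. By (1), the terms with $|s_k|>R$ contribute $O(e^{-cR})$ in total, whatever the size of $T$.

For $|s_k|\le R$, we may replace $|z_k|^2$ by $Y(x_k,a_ve^{s_k})$ and $\ell_f$ by $\ell$, at a total cost of $o(1)$. We may also extend the sum to all $k$. Indeed, the added terms total at most $C_R\,\mu(s_T\le R+C)$, which tends to zero because $\kappa<\lambda$.

Put $\bar Y(\zeta)=\int Y(x',\zeta)\,d\mu(x')$. Lemma A.2(d) now gives
$$\lambda\Sigma_3=\int_{-R}^R\big[\mathbb E\bar Y(a_ve^s)-V\chi(s)\big]ds+O(e^{-cR})+o(1), \tag{6}$$
where $\mathbb E$ averages over $x\sim\mu$ and $\xi$.

*Step 3: the logarithm.* Define $I_\pm(R)=\int_{-\infty}^R\bar Y(\pm e^s)\,ds$. For large $R$ and any $x$, choose $n\ge cR-C$ such that $\zeta=e^{R-S_n(x_{-n})}$ is comparable to a fixed small constant. By (F1),
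$$W(x,\pm e^{R+q})=\phi^nW(x_{-n},\pm\zeta e^q).$$
Apply (F3) to the curve $q\mapsto W(x_{-n},\pm\zeta e^q)$ on $[0,l]$, where $1\le l\le2$, and integrate over $x$. We obtain
$$I_\pm(R+l)-I_\pm(R)=Vl+O(e^{-cR}).$$
Summing such increments shows that $I_\pm(R)-VR$ converges to a constant $C_\pm$. Also, $I_\pm(R)-V\max(R,0)$ is bounded on $\mathbb R$.

For $a$ of sign $\pm$,
$$\int_{-R}^R\bar Y(ae^s)\,ds=I_\pm(R+\log|a|)-I_\pm(-R+\log|a|).$$
After subtracting $VR$, this converges to $V\log|a|+C_\pm$, and it is dominated by $C(1+|\log|a||)$. The dominating function is uniformly square integrable. Letting $R\to\infty$ in (6) therefore gives, uniformly in $v$,
$$\lambda\Sigma_3\to V\,\mathbb E\log|a_v|+C_+\mathbb P(a_v>0)+C_-\mathbb P(a_v<0)+V\!\int_0^1(1-\chi). \tag{7}$$

*Step 4: symmetry.* Take $v=0$ and $T=\lceil2T_*\rceil$. Use the initial states $\Gamma_{\pm\varepsilon q}x$, where $q$ has a smooth density on $[1,2]$. These are initial curves, so (7) applies. The two losses differ by $(C_+-C_-)/\lambda+o(1)$. By (4), they differ by $O(\varepsilon T)=o(1)$. Hence $C_+=C_-$.

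Part (iii) follows, with $B$ equal to $\Sigma_1$ plus a constant. ∎

### A.6 Proof of Theorem 4.3

Put $T_\varepsilon=\int n(1)\,d\mu$. The ergodic theorem and the bound $n(1)\le Cu$ give $T_\varepsilon\sim T_*$. We first show that, for fixed $\eta'>0$ and uniformly in $v$,
$$\mathbb E\big[n(\eta'/|a_v|)-n(1)\big]\to\frac{\log\eta'-\Phi_0(v)}\lambda. \tag{8}$$

Choose $i_0$ such that $S_i>0$ on $\Lambda$ for all $i\ge i_0$. The function $Q(x)=\max_{0\le i\le i_0}(-S_i(x_{-i}))$ is continuous, and $\max_{j\le k}s_j=s_k+Q(x_k)$ for $k\ge i_0$. For $w$ in a compact subset of $(0,\infty)$ and small $\varepsilon$, it follows that
$$n(w)-n(1)=\sum_k\big[\mathbf 1\{s_k+Q(x_k)\le\log w\}-\mathbf 1\{s_k+Q(x_k)\le0\}\big].$$
Take $w=\eta'/|a_v|$, restrict to $|a_v|\ge\delta$, and average over $\xi$. The resulting test function has compact support in $s$. It is continuous off the graph $s=-Q(x')$, which is null for $d\mu\,d\mu\,ds$. Approximating it from above and below in Lemma A.2(d) gives the limit
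$$\lambda^{-1}\,\mathbb E\big[\mathbf 1\{|a_v|\ge\delta\}\log(\eta'/|a_v|)\big].$$
We have $|n(w)-n(1)|\le C(1+|\log w|)$ and $\mathbb P(|a_v|<\delta)\le C\delta$. By Cauchy–Schwarz, the omitted part is $O(\sqrt\delta)$. This proves (8).

On $|a_v|\ge\delta$, Lemma A.1(b) and (F1) give
$$|z_k|=|a_v|r_k+O(a_v^2r_k^2)+o(1)$$
uniformly for $k\le n(2\eta/|a_v|)$. At a first passage, $r_k$ exceeds the threshold by at most a constant factor. For small $\eta$, and then small $\varepsilon$, we conclude that
$$n\Big(\frac{\eta(1-C\eta)}{|a_v|}\Big)\le\tau_\eta\le n\Big(\frac{\eta(1+C\eta)}{|a_v|}\Big),$$
with $C$ independent of $\delta$.

The difference $\tau_\eta-n(1)$ is bounded below by Lemma A.1(a), and it has an exponential upper tail by Lemma A.3(a). Its contribution on $|a_v|<\delta$ is therefore $O_\eta(\sqrt\delta)$. Apply (8) with $\eta'=\eta(1\pm C\eta)$ and let $\delta\to0$. ∎

### A.7 Proof of Theorem 4.4

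We first show that **the functions $\alpha_v$, for smooth $v$, are dense in $C(\Lambda)$.** For a smooth vector field $X$, let $v=D\phi\,X-X\circ\phi$. Since $b(\phi x)D\phi(x)=e^{\psi(x)}b(x)$, the series in Definition 4.1 telescopes to $\alpha_v=b\cdot X$. To approximate a continuous function $h$, choose $X$ uniformly close to $h\hat e$ on $\Lambda$.

We also use that, for smooth noise, $\mathbb E_\xi\log|w+b(x)\cdot\xi|$ is continuous in $(w,x)$ and bounded below.

**(a)** For $\beta\ge1$, the function $\Phi_\beta$ is an average of convex functions of $\theta$. For $\beta<1$, restrict it to the $\theta_1$-axis. It is $o(|\theta_1|)$ at both ends. It also tends to $+\infty$, because $\alpha_{v_1}\ne0$ and $\nu_\beta$ has full support. A convex function that is $o(|\theta_1|)$ at both ends is constant, so $\Phi_\beta$ is not convex.

**(b)** For $1<\beta\le2$, the function $|a|^\beta-ca^2$ is convex on any given bounded interval if $c$ is small. The quadratic $\theta\mapsto\int\mathbb E_\xi a_{v_\theta}^2\,d\nu_\beta$ has a positive definite Hessian, by linear independence and full support. So $\Phi_\beta$ is strongly convex on bounded convex sets, and so is its convolution with the kernel. Convolution turns the uniform convergence in Theorem 4.2 into $C^2$ convergence, which proves the claim.

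**(c)** Since $\nu_\beta$ has no atoms, we can partition $\Lambda$ into sets $\Omega_{i,\pm}$, $1\le i\le p$, with
$$\nu_\beta(\Omega_{i,+})=\frac2{3p},\qquad \nu_\beta(\Omega_{i,-})=\frac1{3p}.$$
First replace $\alpha_{v_\theta}$ by the step function equal to $H(\theta_i\mp1)$ on $\Omega_{i,\pm}$, where $H$ is large.

If $0<\beta<1$, then as $H\to\infty$, uniformly on compact sets,
$$H^{-\beta}\Phi_\beta\to\frac1p\sum_i\Big(\frac23|\theta_i-1|^\beta+\frac13|\theta_i+1|^\beta\Big).$$
Because of the cusps, each point of $\{\pm1\}^p$ is a strict local minimum of the limit. The point $(1,\dots,1)$ is strictly the lowest.

If $\beta=0$, then $\Phi_0-\log H$ is an average of $p$ functions of one variable. On $[\frac12,\frac32]$, each of these has minimum $-\frac23\log H+O(1)$. On $[-\frac32,-\frac12]$, each has minimum $-\frac13\log H+O(1)$. At the endpoints of both intervals, each is $O(1)$.

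In both cases, for large $H$, we obtain $2^p$ disjoint cubes. In each cube the minimum is strictly below the minimum on the boundary, and one cube has a strictly lower minimum than all others.

Fix such an $H$. By Lusin's theorem and density, the $p+1$ step functions defining the family are limits in $L^1(\nu_\beta)$ of uniformly bounded functions $\alpha_{v_i}$. The corresponding functions $\Phi_\beta$ converge uniformly on the cubes. A close enough approximation preserves the strict inequalities and linear independence. Theorem 4.2 transfers the inequalities to $L_T$, which is continuous in $\theta$ and so has a local minimum inside each cube. ∎

### A.8 Proof of Theorem 4.5

The compact sets $\{\lambda_\beta:\beta\in J\}$ and $\{\lambda_\beta:\beta\in J'\}$ are disjoint. Let $H$ be large and $\delta=H^{-2}$. By Lemma A.2(e), for large $n$ there is a continuous function $h$ of $S_n/n$, with values in $[0,1]$, such that
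$$\nu_\beta(h=0)\ge1-\delta\quad(\beta\in J),\qquad \nu_\beta(h=1)\ge1-\delta\quad(\beta\in J').$$
By density, choose an affine family with $|\alpha_{v_\theta}-H(\theta-h)|\le1$ for $\theta\in[0,1]$. The constants below depend only on the dynamics and the noise.

Let $\beta\in J$. At $\theta=0$, monotonicity of power means gives
$$M_\beta\le\Big(\int\mathbb E_\xi a^2\,d\nu_\beta\Big)^{1/2}\le\big(C^2+\delta(H+C)^2\big)^{1/2}\le C_1 .$$
For $\theta\ge1/2$, Jensen's inequality gives
$$\log M_\beta\ge\int\mathbb E_\xi\log|a|\,d\nu_\beta\ge(1-\delta)\log(H/2-C)-C\delta\ge\tfrac12\log H .$$
The same estimates hold for $\beta\in J'$, with $\theta$ replaced by $1-\theta$. Choosing $\sqrt H\ge GC_1$ completes the proof. ∎

### A.9 Proofs of the corollaries

**Corollary 5.1.** For (a), pass to subsequences along which $u/T$ converges. By Theorem 4.2(iii) with $t=0$, minimizers of $L_T$ minimize $\Phi_0$ up to $o(1)$. Now apply Theorem 4.3.

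For (b), Theorem 4.2(ii) applies with $\lambda_\beta=\lambda/(1-\delta)$, and $\beta\to0$ as $\delta\to0$. For bounded $a$,
$$\big||a|^\beta-1-\beta\log|a|\big|\le C\beta^2\log^2|a| .$$
The functions $x\mapsto\mathbb E_\xi\log|a_v|$ are bounded and equicontinuous, and $\nu_\beta\to\mu$ weakly. Hence $(\Phi_\beta-1)/\beta\to\Phi_0$ uniformly on $\mathcal V$, and Theorem 4.3 again applies.

For (c), use Theorem 4.5 with $J=[1,2]$, $J'=\{0\}$ and the factor $e^{\lambda(G+1)}$. For small $\varepsilon$, the minimizers of $L_T$ lie in $\theta<1/2$. There $\Phi_0$ exceeds its value at $\theta=1$ by at least $\lambda(G+1)$. Theorem 4.3 gives the claim for small $\eta$. ∎

**Corollary 5.2.** The constant forecast has loss $TV/2$, while $L_T=V(T-T_*)+o(u)$ uniformly on $\mathcal V$. This proves (a).

For (b), the density of $b(x)\cdot\xi$ is uniformly $C^1$ and has uniformly bounded support. So $w\mapsto\mathbb E_\xi\log|w+b(x)\cdot\xi|$ has a uniformly bounded derivative, and $\Phi_0(v_\theta)$ is globally Lipschitz in $\theta$. For large $t$, the limit landscape therefore decreases strictly along every line in a direction in which $D$ decreases. ∎
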